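\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\me}{\mathsf{me}}
\newcommand{\he}{\mathsf{he}}
\newcommand{\ch}{\mathsf{choose}}
\newcommand{\rst}{\mathsf{rst}}
\newcommand{\pick}{\mathrm{pick}}

\begin{document}
\title{A Short Proof for Randomized Two-Process Wait-Free Test-and-Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the randomized algorithm of Tromp and Vit\'anyi
implements a linearizable, resettable test-and-set object for two processes
from two 4-valued single-writer single-reader atomic registers. The algorithm
and its bounds are unchanged: against an adaptive adversary, a test-and-set
makes at most 11 register accesses in expectation, and a reset makes one.
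The original proof checks a table of 98 reachable states against a 20-state
automaton. Ours rests on three short lemmas and does not enumerate the states
of the system.
\end{abstract}

\section{Introduction}
A test-and-set object hands a token to one of the processes that ask for it,
and refuses the others until the token is given back. Even for two processes
it has no deterministic wait-free implementation from read/write registers
\cite{He91,LA87}. Tromp and Vit\'anyi \cite{TV02} found a randomized
implementation only a few lines long, and established its correctness and
running time by exhausting its state space. Here we derive both directly
from the program text.

{\bf Interprocess Communication:}
Two asynchronous processes share two atomic registers. Each process writes
one register and reads the other. Either process may stop forever at any
point, and the object may be won and reset any number of times.

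{\bf Randomization:}
The processes have private fair coins. The answers must be correct for all
outcomes of the coins; only the running time is allowed to suffer from bad
luck. The scheduler sees each outcome before the process can act on it.

{\bf Complexity Measures:}
Space is measured by the number and size of the registers. Time is measured
by the expected number of reads and writes in one operation.

{\bf Related Work:}
The two-process object is a building block of the $n$-process algorithms in
\cite{AGTV92,AAGGG10,GW19}. It leads to $O(\log n)$ expected steps against an
adaptive adversary, which a recent account \cite{AE26} reports as still the
best bound known. Aspnes \cite{As20} analyzes a different two-process protocol
by hand, but that protocol is single-use, has unbounded registers, and can be
kept from terminating by an adaptive adversary.

The only earlier proof of the full result that we know of is the one in
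\cite{TV02}. It represents each process by an 11-state chart and the
specification by a nondeterministic automaton with 20 states. A table assigns
a set of automaton states and an expected running time to each of the 98
reachable pairs of chart states. The table must then be checked along every
transition.

Several ideas used below come from earlier work. The algorithm is that of
\cite{TV02}. So are the count $11=3+4\cdot 2$ and two informal explanations:
a losing process stays put until it sees a reset, and the second of two
processes to flip a coin resolves their conflict with probability one half.
Lemma~\ref{lem.flag} is the classical write-then-read argument of mutual
exclusion, called the flag principle in \cite{HS08}. Reading an abstract state
off a concrete one is also a standard method; see \cite{AL91,HW90}.

{\bf Present Results:}
We reprove both theorems of \cite{TV02}, linearizability and the bound of 11,
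for the same two-process algorithm in the same model. What is new is the
argument that replaces the table. For linearizability, a one-line rule names
the holder of the token at every moment. For the running time, we single out
certain reads, by either process, such that every repetition of the loop
requires one of them to fail, and each fails with probability at most one half.
The bound holds from every point of every execution. The same argument
shows that an operation exceeds $3+4k$ accesses with probability at most
$2^{-k}$; a geometric tail without explicit constants is noted in
\cite[Section 2.3]{GW19}. The proofs use no outside results.

\section{Preliminaries}
The model is that of \cite{TV02}. Throughout, $P$ stands for either process
and $Q$ for the other one.

\subsection{Shared Registers, Atomicity}
Register $R_P$ is written by $P$ and read by $Q$. An {\em access} is one read
or one write, together with the local computation that follows it. That
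computation may include a coin flip, or the return from the current operation.
An {\em execution} is a finite or infinite sequence of accesses, numbered
$1,2,\ldots$, starting from the initial state. Access number $t$ occurs at
{\em time} $t$, and the state at time $t$ is the state just after it.
The state at time 0 is the initial state.

\subsection{Adversary}
An {\em adaptive adversary} selects the process that makes the next access,
knowing the entire execution so far, including all coin flips already made.
It does not know future flips. In particular it can delay a write after
learning the value to be written.

\subsection{Complexity}
The cost of an operation is the number of accesses its process makes in it.
An implementation is {\em wait-free} if the expected cost of an operation is
bounded by a constant that does not depend on the adaptive adversary.

\section{Test-and-Set Implementation}

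\begin{definition}\label{def.object}
The state of a two-process {\em test-and-set object} is either $\bot$ or the
name of a process. Initially it is $\bot$.
\begin{itemize}
\item In state $\bot$, a test-and-set by $P$ returns 0 and changes the state
to $P$.
\item In state $Q$, a test-and-set by $P$ returns 1 and changes nothing.
\item In state $P$, a reset by $P$ changes the state to $\bot$.
\end{itemize}
As in \cite{TV02}, a process whose last operation returned 0 can only invoke
reset, and any other process can only invoke test-and-set.
\end{definition}

\begin{definition}\label{def.lin}
The {\em interval} of an operation $a$ consists of the times from its first
access $s(a)$ to its last access $f(a)$, inclusive. If $a$ never returns it is
{\em pending}, and $f(a)=\infty$. An execution is {\em linearizable}
\cite{HW90} if its completed operations, together with some of its pending
ones supplied with responses, can be arranged in a sequence that obeys
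Definition~\ref{def.object} and puts $a$ before $b$ whenever $f(a)<s(b)$.
\end{definition}

\section{Algorithm}
The registers take the values $\me$, $\he$, $\ch$ and $\rst$, and both start
at $\rst$. Below is the program of \cite{TV02} for process $P$, with one
numbered line for each access.

\begin{center}
\begin{minipage}{0.95\columnwidth}
\small
\begin{tabbing}
0\quad\=\quad\=\kill
{\bf test-and-set:}\\
1\> if $R_P=\he$ and read $R_Q\neq\rst$ then return 1\\
2\> write $R_P:=\me$\\
3\> while read $R_Q=R_P$ do\\
4\>\> write $R_P:=\ch$\\
5\>\> $v:=\pick(\mbox{read }R_Q)$\\
6\>\> write $R_P:=v$\\
\> if $R_P=\me$ then return 0 else return 1\\[1ex]
{\bf reset:}\\
7\> write $R_P:=\rst$
\end{tabbing}
\end{minipage}
\end{center}
Here $v$ is a local variable,
\[
\pick(\he)=\me,\qquad \pick(\me)=\pick(\rst)=\he,
\]
and $\pick(\ch)$ is $\me$ or $\he$ according to a fresh fair coin.
A process remembers the value of its own register, so inspecting it costs no
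access. The read in line~1 is made only if $R_P=\he$.

Call an access in line~3 a {\em tie} if it finds the two registers equal.
When an operation first reaches line~3, its own register holds $\me$.
Therefore:
\begin{quote}
$(*)$ An operation of $P$ that enters the loop body read $R_Q=\me$ in its
first execution of line~3.
\end{quote}

\section{Proof of Correctness}
The proof has two independent parts. In the first we define an owner of the
object from the current state of the system, and linearize each successful
test-and-set at the moment its process becomes the owner. In the second we show
that once the processes lean opposite ways, an operation inside the loop cannot
tie again, and that every repetition of the loop requires missing an
opportunity to reach that situation.

\begin{definition}
A process is {\em active} if it has made the first access of a test-and-set
that has not yet returned. Otherwise it is a {\em winner} if its last operation
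returned 0, a {\em loser} if its last operation returned 1, and {\em clear} if
its last operation was a reset or it has performed none.
\end{definition}

A winner's register holds $\me$ and a loser's holds $\he$. A register holds
$\rst$ exactly when its process is clear. An operation that returns in line~1
is a single access by a loser, who remains a loser. Hence a process becomes a
winner or a loser only by an access in line~3 that is not a tie, and it stops
being a loser only by reading $\rst$ in line~1.

\begin{lemma}\label{lem.flag}
The processes are never both winners, and never both losers.
\end{lemma}
\begin{proof}
The second process to acquire that status would do so by an access in line~3
at which the two registers are equal. But such an access is a tie.
\end{proof}

\begin{definition}
Process $P$ is an {\em owner} if $P$ is a winner, or if $P$ is active and $Q$
is a loser.
\end{definition}

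\begin{lemma}\label{lem.owner}
In every execution:
\begin{enumerate}
\item[(i)] there is at most one owner at any time;
\item[(ii)] an owner stops being an owner exactly when it resets;
\item[(iii)] if an operation $a$ of $P$ returns 1, then $Q$ is the owner at
some time in the interval of $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) An owner is not a loser. Two owners would therefore both be winners,
contrary to Lemma~\ref{lem.flag}.

(ii) A winner remains a winner until its reset makes it clear. Suppose instead
that $P$ is active and $Q$ is a loser. An access by $Q$ leaves $Q$ a loser,
because $R_P\neq\rst$. An access by $P$ leaves $P$ active or makes it a winner,
by Lemma~\ref{lem.flag}. In each case $P$ is still the owner.

(iii) The last access of $a$ is a read, after which $P$ is a loser. If the value
read is not $\rst$, then at time $f(a)$ process $Q$ is not clear, and by
Lemma~\ref{lem.flag} it is not a loser. So it is active or a winner, and either
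way it is the owner. If the value read is $\rst$, then the access is in line~3
with $R_P=\he$, so $a$ has entered the loop body. By $(*)$, it read $R_Q=\me$
earlier. Between these two reads $Q$ performed a reset, and just before
that reset $Q$ was the owner.
\end{proof}

\begin{theorem}\label{thm.lin}
Every execution of the algorithm by two processes is linearizable.
\end{theorem}
\begin{proof}
Assign to each operation $a$, say of $P$, a time $t(a)$ in its interval:
\begin{enumerate}
\item for a reset, the time of its access;
\item for a test-and-set that returns 0 or is pending, the first time in its
interval at which $P$ is the owner;
\item for a test-and-set that returns 1, a time at which $Q$ is the owner,
as given by Lemma~\ref{lem.owner}(iii).
\end{enumerate}
In case 2 the time exists if $a$ returns 0. A pending operation is given
response 0 if the time exists, and is dropped otherwise. Order the operations
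by $t(a)$, and those with equal times by case number. If $f(a)<s(b)$ then
$t(a)<t(b)$, so $a$ precedes $b$.

The times assigned to $P$ in case 2 are exactly those at which $P$ becomes the
owner. Indeed, just before starting a test-and-set, $P$ is clear or a loser,
hence not the owner; so it becomes the owner at $t(a)$. Conversely, if $P$
becomes the owner at time $t$, then it is active or has just become a winner,
so $t$ lies in the interval of one of its test-and-sets $a$. By
Lemma~\ref{lem.owner}(ii), $P$ cannot lose ownership during $a$. Hence $a$ does
not return 1, and $t=t(a)$.

By Lemma~\ref{lem.owner}(i) and (ii), the periods of ownership are disjoint,
and each ends, if at all, with the owner's reset. Each begins with the owner's
operation from case 2, and every operation from case 3 falls within a period
of the other process. This is the behavior prescribed by
Definition~\ref{def.object}.
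\end{proof}

We turn to the running time.

\begin{definition}
A process whose next access is in line~4 or~5 is {\em undecided}. Every other
process has a {\em side}. If its next access is in line~6, the side is the
value $v$ it is about to write. Otherwise the side is $\he$ if its register
holds $\he$, and $\me$ if its register holds $\me$ or $\rst$.

A {\em trial} is an access in line~5, by either process, made while the other
process has a side. It {\em succeeds} if it leaves the processes on opposite
sides, and {\em fails} otherwise.
\end{definition}

A trial that reads $\ch$ flips a fair coin. A trial that reads any other value
learns the other process's side from it, and $\pick$ returns the opposite side.
So, whatever has happened before, a trial fails with probability at most
$\frac12$.

\begin{lemma}\label{lem.trial}
Between two consecutive executions of line~4 in one operation of $P$, there is
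at least one trial, and every trial fails.
\end{lemma}
\begin{proof}
In this stretch $P$ picks a value $v$ in line~5 at some time $r$, writes it,
and then ties at some time $u$ by reading $R_Q=v$. It has side $v$ at the times
in $[r,u)$ and is undecided during the rest of the stretch. So all the trials
in question lie in $[r,u)$.

{\em There is a trial.} If access $r$ is not one, then $Q$ is undecided at time
$r$. Until $Q$ next executes line~6, its register holds either $\ch$ or the
value $P$ read at time $r$. By the definition of $\pick$, neither equals $v$.
So $Q$ executes line~5 and then line~6 between $r$ and $u$, and its access in
line~5 is a trial.

{\em Every trial fails.} First, $Q$ cannot overwrite $\he$ in line~2 between
$r$ and $u$. If it did, its preceding access would have read $R_P=\rst$ in
line~1, and would thus precede line~2 of $P$'s operation. Then $R_Q$ would
hold $\he$ from before that line until after $r$, contradicting $(*)$.

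Apart from such a write, a process that has a side can change or lose it only
by a tie: lines 1, 6 and 7 preserve the side, as do line~2 when it overwrites
$\rst$ and line~3 when it is not a tie. But no tie can occur while the sides
are opposite, since in a tie the registers both hold $\me$ or both hold $\he$.
So after a successful trial in $[r,u)$ the sides would stay opposite up to time
$u$, and access $u$ would not be a tie.
\end{proof}

\begin{theorem}\label{thm.time}
The two-process algorithm is wait-free against every adaptive adversary.
A reset makes one access, and a test-and-set makes at most 11 in expectation.

More precisely, condition on any finite execution $h$, and let $T$ be the
number of accesses made after $h$ by the current test-and-set of $P$, or by its
next one if none is in progress. Then ${\bf E}[T]\leq 11$, and
$\Pr[T>3+4k]\leq 2^{-k}$ for every integer $k\geq 0$.
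\end{theorem}
\begin{proof}
A reset consists of line~7. For the test-and-set, let $N$ count those of its
$T$ accesses that are in line~4. An operation makes at most three accesses in a
row outside line~4, namely lines 1, 2, 3 or lines 5, 6, 3. Hence $T\leq 3+4N$.

Number the trials that follow the first of these $N$ accesses, if there is one.
Let $F_k$ be the event that trials $1,\ldots,k$ all take place and fail, with
$\Pr[F_0]=1$. Whether an access is trial $k$, and whether the earlier trials
failed, is determined when the adversary schedules that access, before its coin
is flipped. Hence $\Pr[F_k]\leq\frac12\Pr[F_{k-1}]$. By Lemma~\ref{lem.trial},
$N>k$ implies $F_k$. Thus $\Pr[N>k]\leq 2^{-k}$, which gives the tail bound,
and
\[
{\bf E}[T]\leq 3+4\sum_{k\geq 0}\Pr[N>k]\leq 3+4\cdot 2=11. \qedhere
\]
\end{proof}

\section{Remark on the Constant 11}
The table in \cite{TV02} lists 11 as the worst case of this algorithm, so the
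direct argument loses nothing. A schedule attaining it is easy to describe.
Let $Q$ win a test-and-set running alone, let $P$ then lose one running alone,
and let $Q$ reset. The next test-and-set of $P$ spends one access reading
$\rst$ in line~1. From then on let the processes alternate. Both write $\me$
and both tie. In each pass through the loop both read $\ch$ and flip a coin,
and they tie again exactly when the coins agree. The number $N$ of passes is
geometric with mean 2, and $P$'s operation makes exactly $3+4N$ accesses,
11 in expectation.

\end{document}
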